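\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2cm,vmargin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fS}{\mathfrak{S}}
\newcommand{\Prob}{\mathrm{Pr}([0,1])}
\newcommand{\one}{\bm{1}}

\title[A characterization of the RSB expectation]{A characterization of the replica symmetry breaking expectation on Wiener space}
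\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Concetti's full replica symmetry breaking (full--RSB) functional for the Ising spin glass on a random regular graph is built from a non-linear expectation, the RSB expectation, indexed by a probability measure on $[0,1]$. We ask which other non-linear expectations share its structural properties. We consider maps, defined on the bounded Wiener functionals of every dimension, that are convex, lie between the quenched and the annealed average, are additive on independent summands, and are invariant under adapted rotations of the Brownian motion. We prove that these are exactly the RSB expectations in which the Parisi parameter is replaced by a $[0,1]$--valued process adapted to an independent filtration. Such a map is submodular if and only if it is a mixture of ordinary RSB expectations, and the mixing measure is then unique. Neither time consistency nor a representation by random weights is assumed.
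\end{abstract}
\maketitle

\section{Introduction}
\label{sec:intro}
Parisi's replica symmetry breaking (RSB) scheme \cite{Parisi} expresses the free energy of a mean-field spin glass through nested averages of the form $x^{-1}\log\E\, e^{x(\cdot)}$, whose exponents increase along a hierarchy. For the Sherrington--Kirkpatrick model, Guerra \cite{Guerra} proved that the scheme gives an upper bound, and Talagrand \cite{Tala} proved that the bound is exact.

M\'ezard and Parisi \cite{MP} carried the scheme over to sparse graphs. The corresponding upper bounds are proved in \cite{FL,LO}, and matching lower bounds were recently obtained for classes of diluted Ising models in \cite{OAI,PanMP}. Concetti \cite{C18,C25} gave a formulation for random regular graphs that contains all the finite--RSB levels at once. There the cavity magnetization is a Wiener functional, and the nested averages become a single non-linear expectation on Wiener space, the \emph{RSB expectation}.

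Since this object is defined for every bounded Wiener functional, one can ask what singles it out. Could another non-linear expectation, with the same structural properties, take its place in the free energy functional? In this manuscript we fix a short list of such properties and find all the non-linear expectations that have them.

Let $\Omega_n$ be the space of continuous paths $\omega:[0,1]\to\R^n$ with $\omega(0)=0$, with the Wiener measure $\W^{\otimes n}$ and the natural filtration $(\cF_t)$. Let $B_n=L^\infty(\W^{\otimes n})$. A \emph{Parisi parameter} is an element $\mu$ of the space $\Prob$ of probability measures on $[0,1]$. Put $x_t=\mu([0,t])$. The $\mu$--RSB expectation of $\Psi\in B_n$ is
\begin{equation}
\label{eq:Phi}
\Phi(\Psi,\mu):=\sup_u\,\E^u\Big[\Psi-\frac12\int_0^1x_t\|u_t\|^2dt\Big],\qquad
\frac{d\PP^u}{d\PP}:=\exp\Big(\int_0^1x_tu_t\cdot d\omega(t)-\frac12\int_0^1x_t^2\|u_t\|^2dt\Big),
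\end{equation}
where $\PP=\W^{\otimes n}$ and the \emph{control} $u$ runs over the bounded predictable $\R^n$--valued processes. This representation goes back to Bou\'e and Dupuis \cite{BD} and to Auffinger and Chen \cite{AuC}. Remark~\ref{rem:conv} compares it with the conventions of \cite{C25}.

For $\Psi\in B_n$ and $\Psi'\in B_{n'}$, define $\Psi\oplus\Psi'\in B_{n+n'}$ by $(\Psi\oplus\Psi')(\omega,\omega')=\Psi(\omega)+\Psi'(\omega')$. A \emph{gauge transformation} of $\Omega_n$ is a map
\begin{equation}
\label{eq:gauge}
(T\omega)(t)=\omega(t\wedge s)+O(\omega)\big(\omega(t)-\omega(t\wedge s)\big),
\end{equation}
where $s\in[0,1)$ and $O$ is an $\cF_s$--measurable orthogonal matrix. It preserves the Wiener measure and the filtration. We consider the following properties of a map $\cN:\bigsqcup_{n\ge1}B_n\to\R$.
\begin{enumerate}
\item[(A1)] $\cN$ is convex on each $B_n$, and $\E[\Psi]\le\cN(\Psi)\le\log\E[e^\Psi]$.
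\item[(A2)] \emph{Additivity:} $\cN(\Psi\oplus\Psi')=\cN(\Psi)+\cN(\Psi')$.
\item[(A3)] \emph{Gauge invariance:} $\cN(\Psi\circ T)=\cN(\Psi)$ for every gauge transformation $T$.
\item[(A4)] \emph{Submodularity:} $\cN(\Psi\vee\Psi')+\cN(\Psi\wedge\Psi')\le\cN(\Psi)+\cN(\Psi')$ for $\Psi,\Psi'\in B_n$.
\end{enumerate}
The bounds in (A1) are the quenched and the annealed average. Property (A2) is what splits the contribution of many cavity sites into single-site terms. Property (A3) reflects the fact, noted in \cite{C18}, that many Wiener functionals represent the same hierarchy of distributions. Property (A4) says that mixed second derivatives are non-positive, which is the sign used in Guerra's interpolation.

The first three properties allow more than the RSB expectations. A \emph{randomized Parisi parameter} is a predictable process $x$ with values in $[0,1]$, defined on an auxiliary filtered probability space $(\Omega',\cT,(\cT_t),\PP')$. We define $\Phi(\Psi,x)$ by the formula \eqref{eq:Phi} on $\Omega'\times\Omega_n$, with $\PP=\PP'\otimes\W^{\otimes n}$ and with controls that are predictable for the product filtration. Thus the control observes the auxiliary noise as it is revealed, but cannot change its law. The value depends on the filtration $(\cT_t)$, and not only on the law of $x$.

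\begin{theorem}
\label{th:main1}
A map $\cN$ satisfies \textup{(A1)--(A3)} if and only if there is a randomized Parisi parameter $x$ such that $\cN(\Psi)=\Phi(\Psi,x)$ for all $n$ and all $\Psi\in B_n$.
\end{theorem}

In particular, on smooth functionals, every such $\cN$ is computed by a backward stochastic differential equation (BSDE) with driver $\frac12x_t\|r\|^2$ in an enlarged filtration (Lemma~\ref{lem:BSDE}). The fourth property leads back to Parisi's scheme.

\begin{theorem}
\label{th:main2}
A map $\cN$ satisfies \textup{(A1)--(A4)} if and only if there is a Borel probability measure $\rho$ on $\Prob$ such that
\begin{equation}
\label{eq:mixture}
\cN(\Psi)=\int\Phi(\Psi,\mu)\,\rho(d\mu)\qquad\text{for all $n$ and all }\Psi\in B_n.
\end{equation}
The measure $\rho$ is unique. Hence the RSB expectations are exactly the extreme points of the convex set defined by \textup{(A1)--(A4)}.
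\end{theorem}

The randomization in Theorem~\ref{th:main1} is needed. For example,
\begin{equation}
\label{eq:example}
\Psi\longmapsto2\log\E\Big[\E\big[e^{\Psi/2}\big|\cF_{1/2}\big]^{1/2}\,\E\big[e^{\Psi}\big|\cF_{1/2}\big]^{1/4}\Big]
\end{equation}
satisfies (A1)--(A3), but it is not a mixture of maps $\Phi(\cdot,x)$ with deterministic $x$, monotone or not (Remark~\ref{rem:example}).

We now return to the spin glass. For connectivity $c$, let $\psi^{(v)}_{\bm J}$ and $\psi^{(e)}_{\bm J}$ be the bounded vertex and edge functions on $[-1,1]^{2c}$ defined in \cite{C25}, where $\bm J$ is the vector of Rademacher couplings. For $m\in B_1$ with $|m|\le1$, put
\[
\mathcal P(m,\cN):=\E_{\bm J}\Big[\cN\big(\psi^{(v)}_{\bm J}(m(\omega_1),\dots,m(\omega_{2c}))\big)-\cN\big(\psi^{(e)}_{\bm J}(m(\omega_1),\dots,m(\omega_{2c}))\big)\Big].
\]
The choice $\cN=\Phi(\cdot,\mu)$ gives the full--RSB functional $\mathcal P(m,\mu)$.

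\begin{corollary}
\label{cor:main}
\begin{enumerate}
\item For every $m$, the infimum of $\mathcal P(m,\cN)$ over all $\cN$ satisfying \textup{(A1)--(A4)} equals $\min_\mu\mathcal P(m,\mu)$.
\item Let $\Psi_1,\dots,\Psi_k$ be bounded Wiener functionals and $a_0,\dots,a_k\in\R$. Suppose that $a_0+\sum_ia_i\Phi(\Psi_i,\mu)\ge0$ for every $\mu$. Then, for every $\epsilon>0$, the formal inequality $a_0+\epsilon+\sum_ia_i\cN(\Psi_i)\ge0$ is a finite non-negative combination of instances of \textup{(A1)--(A4)} and of $1\ge0$.
\end{enumerate}
\end{corollary}

So the four properties generate every linear inequality that holds for all RSB expectations. This includes the Franz--Leone bound for a fixed $m$, whose usual proof uses the signs of multi-overlap terms of all orders.

Three lines of earlier work are close to these results. The first starts from random weights. Arguin and Aizenman \cite{AA} characterized the Ruelle cascades with finitely many overlap values by robust quasi-stationarity. Arguin and Chatterjee \cite{ArC} related stochastic stability to the Ghirlanda--Guerra identities, and Panchenko \cite{PanUltra} deduced ultrametricity from these identities. Recently, Panchenko \cite{PanFdS} characterized the closure of the M\'ezard--Parisi spin distributions by the Franz--De Sanctis identities. These theorems assume a Gibbs measure and produce a hierarchy. We assume a filtration but no Gibbs measure, so we give no new proof of ultrametricity. The only remnant of the weights in our hypotheses is (A4), and the maps of Theorem~\ref{th:main1} need not have even that property.

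The second line concerns statistics that depend only on the law of $\Psi$. Mu, Pomatto, Strack and Tamuz \cite{MPST}, going beyond \cite{GKLT}, proved that the monotone additive ones are the mixtures of $x^{-1}\log\E\,e^{x\Psi}$ over constants $x\in[-\infty,\infty]$. Our theorems are a counterpart in which law invariance is weakened to (A3). An RSB expectation is in general not law invariant, because it depends on when the value of $\Psi$ is revealed. Unlike \cite{MPST}, we assume (A1), and we do not know whether convexity can be replaced by monotonicity. Law-invariant submodular risk measures are studied in \cite{WY}.

The third line assumes time consistency. It includes the representation of non-linear expectations by BSDEs \cite{CHMP}, the characterization of the entropic functionals by law invariance \cite{KuS,BDMS}, and the recent discrete-time theory of adapted law invariance of Beiglb\"ock, Pesenti and Sylvestre \cite{BPS}. We make no such assumption: the recursive structure is a consequence of (A1)--(A3).

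The proof of Theorem~\ref{th:main1} is a dynamical version of Maxwell's derivation of the Gaussian law from isotropy and independence. We differentiate $\cN$ at a sum of many independent test functionals, a device suggested by the perturbation arguments of spin glass theory. The derivative is a probability measure under which each coordinate has a drift. Gauge invariance forces the drift to be a multiple of the predicted gradient of the test functional, with one factor common to all coordinates. This factor is $x$.

The manuscript is organized as follows. Section~\ref{sec:not} fixes the notation. Section~\ref{sec:prop} shows that $\Phi$ has the stated properties. In Section~\ref{sec:exist} we construct $x$ from $\cN$, and in Section~\ref{sec:range} we show that it takes values in $[0,1]$. Sections~\ref{sec:th1}, \ref{sec:th2} and~\ref{sec:cor} contain the proofs of Theorem~\ref{th:main1}, Theorem~\ref{th:main2} and Corollary~\ref{cor:main}.

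\section{Main notation and definitions}
\label{sec:not}
The auxiliary filtration satisfies the usual conditions, and $\cT=\cT_1$. On $\Omega'\times\Omega_n$ we denote by $\cH_t$ the completion of $\cT_t\otimes\cF_t$. If $\xi$ is bounded and $\cT$--measurable and $F\in B_n$, then
\begin{equation}
\label{eq:product}
\E[\xi F|\cH_t]=\E[\xi|\cT_t]\,\E[F|\cF_t].
\end{equation}
In particular $(\cH_t)$ is right-continuous. We always choose versions of the controls that are predictable for $(\cT_t\otimes\cF_t)$. Identities between processes hold almost everywhere in $(t,\omega)$.

We write $\cE(\cdot)$ for the Dol\'eans-Dade exponential and $\Gamma(\Psi,x,u)$ for the expectation in \eqref{eq:Phi}. Under $\PP^u$, the path $\omega$ has drift $xu$, and the marginal on $\Omega'$ is still $\PP'$. The definition of $\Phi(\Psi,x)$ makes sense on the space $\mathcal L_n$ of random variables on $\Omega'\times\Omega_n$ that have all exponential moments. A deterministic $x$ is taken on the trivial auxiliary space. The space $\Prob$ carries the weak topology. It is compact, and convergence in it is $L^1$ convergence of the distribution functions.

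A functional $\Psi\in B_n$ is \emph{smooth} if it is a $C_b^\infty$ function of the increments of $\omega$ over the dyadic intervals of some generation, which we call its \emph{grid intervals}. Then $D_t\Psi\in\R^n$ is the gradient with respect to the increment over the grid interval containing $t$. Every element of $B_n$ is a limit in probability of a uniformly bounded sequence of smooth functionals.

We use the following facts on relative entropy. It satisfies $H(\Q|\PP)=\sup_\eta\{\E_\Q\eta-\log\E_\PP e^\eta\}$, and it is superadditive over the marginals when $\PP$ is a product. If $H(\Q|\W^{\otimes n})<\infty$, then under $\Q$ the path $\omega$ is a Brownian motion plus a predictable drift $v$, and $H(\Q|\W^{\otimes n})=\frac12\E_\Q\int_0^1\|v_t\|^2dt$ \cite{Follmer}. Since $x^2\le x$,
\begin{equation}
\label{eq:entropy}
H(\PP^u|\PP)\le\frac12\E^u\int_0^1x_t\|u_t\|^2dt .
\end{equation}

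\begin{remark}
\label{rem:conv}
In \cite{C25} the controls may be unbounded. This does not change the value, since both definitions reduce to the recursion \eqref{eq:rec} below for discrete $\mu$ and are continuous in $\mu$. Also, the path in \cite{C25} has a Gaussian starting point, which is averaged linearly. After a rescaling of time, such a variable can be generated on an initial interval where $x=0$.
\end{remark}

\section{Properties of the randomized RSB expectation}
\label{sec:prop}
The aim of this section is the easier half of both theorems.

\begin{proposition}
\label{prop:easy}
For every randomized Parisi parameter $x$, the map $\Phi(\cdot,x)$ satisfies \textup{(A1)--(A3)}. For every $\mu\in\Prob$, the map $\Phi(\cdot,\mu)$ also satisfies \textup{(A4)}. For every $\Psi\in B_n$, the function $\mu\mapsto\Phi(\Psi,\mu)$ is continuous.
\end{proposition}

Property (A1) holds on all of $\mathcal L_n$. Indeed, $\Phi(\cdot,x)$ is a supremum of affine maps, the control $u=0$ gives the lower bound, and \eqref{eq:entropy} gives the upper bound. For the other properties we need two lemmas.

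\begin{lemma}
\label{lem:cont}
Let $\cN$ satisfy \textup{(A1)} on $B_n$ or on $\mathcal L_n$. Suppose that $\Psi_k\to\Psi$ in probability within that space, and that $\sup_k|\Psi_k|$ has all exponential moments. Then $\cN(\Psi_k)\to\cN(\Psi)$, uniformly over such maps $\cN$.
\end{lemma}
\begin{proof}
For $0<s<1$, write $\Psi'=(1-s)\Psi+s(\Psi+(\Psi'-\Psi)/s)$. Then (A1) gives
\[
\cN(\Psi')-\cN(\Psi)\le s\Big(\log\E\,e^{\Psi+(\Psi'-\Psi)/s}-\E\Psi\Big).
\]
Apply this to the pairs $(\Psi,\Psi_k)$ and $(\Psi_k,\Psi)$. In both cases the right-hand side tends to $s(\log\E e^\Psi-\E\Psi)$. Now let $s\to0$.
\end{proof}

The next lemma extends the BSDE representation of \cite{C25} to randomized parameters, for smooth functionals.

\begin{lemma}
\label{lem:BSDE}
Let $\Psi$ be smooth and $R=\sup\|D_t\Psi\|$. There are a bounded adapted process $Y$, a control $r$, and a square integrable martingale $M$ orthogonal to $\omega$, with $M_0=0$, such that
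\begin{equation}
\label{eq:BSDE}
Y_t=\Psi+\frac12\int_t^1x_q\|r_q\|^2dq-\int_t^1r_q\cdot d\omega(q)-(M_1-M_t),
\end{equation}
\begin{equation}
\label{eq:grad}
r_t=\E^r[D_t\Psi\,|\,\cH_t].
\end{equation}
In particular $\|r\|\le R$. Moreover $\Phi(\Psi,x)=\Gamma(\Psi,x,r)=\E[Y_0]$.
\end{lemma}
\begin{proof}
Choose $G\in C^2(\R^n)$, with bounded first and second derivatives, such that $G(z)=\|z\|^2/2$ for $\|z\|\le R$. Replace the driver in \eqref{eq:BSDE} by $xG(r)$. The resulting Lipschitz BSDE has a unique square integrable solution $(Y,r,M)$, and $r$ depends continuously in $L^2$ on the terminal value \cite[Section 5.1]{EPQ}. Since $G(0)=0$, the process $Y$ is a martingale under a Girsanov transformation with bounded drift, so $|Y|\le\|\Psi\|_\infty$. It\^o's formula for $Y^2$ then shows that $\E[\int_t^1\|r\|^2dq+(M_1-M_t)^2|\cH_t]$ is bounded.

Fix a coordinate $a$ and an interval $(s,t]$ contained in a grid interval, and put $\Delta\omega_a=\omega_a(t)-\omega_a(s)$. Let $\theta_\epsilon$ add the drift $\epsilon$ to $\omega_a$ during $(s,t]$. The image of $\PP$ under $\theta_\epsilon$ has the $\cH_t$--measurable density $\exp(\epsilon\Delta\omega_a-\epsilon^2(t-s)/2)$. Hence $(Y,r,M)\circ\theta_\epsilon$ solves the same BSDE on $[t,1]$, with terminal value $\Psi\circ\theta_\epsilon$. It is square integrable there by the conditional bound above. Subtracting the two equations gives
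\[
Y_t\circ\theta_\epsilon-Y_t=\widehat\E_\epsilon[\Psi\circ\theta_\epsilon-\Psi\,|\,\cH_t],
\]
where $\widehat\E_\epsilon$ corresponds to the bounded drift $x\int_0^1\nabla G(r+\lambda(r\circ\theta_\epsilon-r))d\lambda$ on $[t,1]$. As $\epsilon\to0$, this drift converges in $L^2$ to $x\nabla G(r)$. Let $\widehat\E$ correspond to the drift $x\nabla G(r)$, and put $Z_q=\widehat\E[D^a_q\Psi|\cH_q]$. Then $(Y_t\circ\theta_\epsilon-Y_t)/\epsilon$ converges boundedly in probability to $(t-s)Z_t$.

Let $h$ be $\cH_s$--measurable with $|h|\le1$. We differentiate $\E[h\,Y_t\circ\theta_\epsilon]$ at $\epsilon=0$, once directly and once through the density. Using the BSDE on $[s,t]$, we obtain
\[
(t-s)\E[hZ_t]=\E[hY_t\Delta\omega_a]=\E\Big[h\int_s^tr^a_q\,dq\Big]-\E\Big[h\,\Delta\omega_a\int_s^tx_qG(r_q)\,dq\Big].
\]
The last term is at most $C(t-s)(\E\int_s^t\|r_q\|^2dq)^{1/2}=o(t-s)$ in absolute value. Let $s$ be a Lebesgue point of $q\mapsto r_q\in L^2(\PP)$ in the interior of a grid interval, and let $t\downarrow s$. We get $r^a_s=Z_s$. Hence $\|r\|\le R$, the truncation is inactive, and \eqref{eq:BSDE} and \eqref{eq:grad} hold.

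Finally, let $x'$ be any parameter on the same auxiliary space, and define $\PP^u$ with $x'$. By orthogonality, $M$ is a $\PP^u$--martingale. So \eqref{eq:BSDE} at $t=0$ gives
\begin{equation}
\label{eq:verif}
\Gamma(\Psi,x',u)=\E[Y_0]+\frac12\E^u\int_0^1\Big((x'_t-x_t)\|r_t\|^2-x'_t\|u_t-r_t\|^2\Big)dt.
\end{equation}
The choice $x'=x$ proves the last statement.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
If $(Y,r,M)$ and $(Y',r',M')$ solve \eqref{eq:BSDE} for smooth $\Psi$ and $\Psi'$, then $(Y+Y',(r,r'),M+M')$ solves it for $\Psi\oplus\Psi'$. Thus \eqref{eq:verif} gives (A2) for smooth functionals, and Lemma~\ref{lem:cont} gives it in general.

Let $T$ be as in \eqref{eq:gauge}. Given a control $u$, let $u'_t$ equal $u_t\circ T$ for $t\le s$ and $O^{\top}(u_t\circ T)$ for $t>s$. Then $\Gamma(\Psi\circ T,x,u')=\Gamma(\Psi,x,u)$. The map $u\mapsto u'$ is a bijection, which proves (A3).

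For deterministic $x,x'$ and smooth $\Psi$, \eqref{eq:verif} gives $|\Phi(\Psi,x)-\Phi(\Psi,x')|\le\frac12R^2\int_0^1|x_t-x'_t|dt$. The uniformity in Lemma~\ref{lem:cont} extends the continuity in $\mu$ to every $\Psi\in B_n$.

By continuity, it is enough to prove (A4) when $x$ takes the value $c_l$ on $[q_{l-1},q_l)$, where $0=q_0<\dots<q_K=1$ and $0<c_1\le\dots\le c_K\le1$. In this case $M=0$, and $e^{c_lY}$ is a martingale on $[q_{l-1},q_l]$. Therefore
\begin{equation}
\label{eq:rec}
\Phi(\Psi,\mu)=\frac1{c_1}\log\E[\Xi_1],\qquad \Xi_K=e^{c_K\Psi},\qquad \Xi_{l-1}=\E[\Xi_l|\cF_{q_{l-1}}]^{c_{l-1}/c_l}\quad(2\le l\le K).
\end{equation}
This holds for smooth $\Psi$, and then for all $\Psi\in B_n$ by Lemma~\ref{lem:cont}. The values of $\Xi_K$ for $\Psi\wedge\Psi'$, $\Psi$, $\Psi'$ and $\Psi\vee\Psi'$ satisfy
\[
\Xi^\wedge\le\Xi,\Xi'\le\Xi^\vee,\qquad \Xi^\wedge+\Xi^\vee\le\Xi+\Xi'.
\]
These relations are preserved by conditional expectations and by increasing concave functions. So they propagate through \eqref{eq:rec}, which proves (A4).
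\end{proof}

\section{Existence of the randomized Parisi parameter}
\label{sec:exist}
In this section and the next two, $\cN$ is a fixed map satisfying (A1)--(A3).

Let $\gamma$ be the standard Gaussian measure on $\R$. Fix a countable set $\mathcal C\subset C_b^\infty(\R)$ such that every bounded Borel function is a limit in $\gamma$--measure of a uniformly bounded sequence in $\mathcal C$. Then fix a countable family $\cD=\{\psi_1,\psi_2,\dots\}$ of smooth functionals, with $\psi_k\in B_{n_k}$, such that:
\begin{enumerate}
\item $n_1=1$ and $\psi_1=\tanh\omega(1)$;
\item $\cD$ is closed under multiplication by non-zero rationals, and every element of every $B_n$ is a limit in probability of a uniformly bounded sequence in $\cD\cap B_n$;
\item $\cD$ contains $g\big((\omega(t_0+\delta)-\omega(t_0))/\sqrt\delta\big)$ for every $g\in\mathcal C$ and every dyadic interval $(t_0,t_0+\delta]$.
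\end{enumerate}

A \emph{block} of \emph{type} $k$ is a pair $\alpha=(k,i)$ with $i\ge1$. It carries a path $\omega^\alpha\in\Omega_{n_k}$ and the functional $\psi_\alpha=\psi_k(\omega^\alpha)$. Let $\Omega$ be the product of these path spaces over all blocks. We index the scalar coordinates by $a,b$, and write $a\in\alpha$ if $\omega_a$ is a component of $\omega^\alpha$. Let $\fS$ be the group of finite permutations of the blocks that preserve the types.

Given an $\fS$--invariant probability measure $\Q$ on $\Omega$, let $(\cG_t)$ be the usual augmentation of the filtration generated by all the paths. Let $\cT$ be the $\sigma$--algebra of almost surely $\fS$--invariant events, and $\cT_t=\cT\cap\cG_t$. For $a\in\alpha$, put
\[
r_a(t):=\E_\Q[D^a_t\psi_\alpha\,|\,\cG_t].
\]

\begin{proposition}
\label{prop:exist}
There are an $\fS$--invariant probability measure $\Q$ and a real $(\cT_t)$--predictable process $x$, with $\int_0^1x_t^2dt<\infty$ almost surely, such that:
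\begin{enumerate}
\item for every block $\alpha$ of type $k$ and every $\lambda\in\R$,
\begin{equation}
\label{eq:sub}
\cN(\lambda\psi_k)\ge\cN(\psi_k)+(\lambda-1)\E_\Q[\psi_\alpha];
\end{equation}
\item the processes $W_a(t)=\omega_a(t)-\int_0^tx_qr_a(q)\,dq$ are independent $\Q$--Brownian motions for the filtration $(\cG_t\vee\cT)$.
\end{enumerate}
\end{proposition}

We obtain $\Q$ as a limit of subgradients of $\cN$.

\begin{lemma}
\label{lem:subgrad}
The map $\cN$ has a subgradient at every $S\in B_n$. Every such subgradient is a probability measure whose entropy relative to $\W^{\otimes n}$ is at most $2\|S\|_\infty$.
\end{lemma}
\begin{proof}
The map $\cN$ is convex and bounded on bounded sets, so it has a subgradient $\ell$ in the dual of $B_n$. By (A1),
\[
\ell(\eta)\le\cN(S+\eta)-\cN(S)\le\log\E\,e^\eta+2\|S\|_\infty .
\]
Large positive and negative constants $\eta$ give $\ell(1)=1$. Large multiples of a non-positive $\eta$ show that $\ell$ is positive. The choice $\eta=\lambda\one_A$ shows that $\ell(\one_A)\to0$ as $\W^{\otimes n}(A)\to0$. Hence $\ell$ is a probability measure, and the same inequality bounds its entropy.
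\end{proof}

Choose $p_k>0$ with $\sum_kp_k(1+\|\psi_k\|_\infty)\le1$, and put
\[
S_N:=\sum_{k}\sum_{i\le p_kN}\psi_{(k,i)} .
\]
This is a finite direct sum, and $\|S_N\|_\infty\le N$. Let $\Q_N$ be a subgradient of $\cN$ at $S_N$. Permutations of coordinates are gauge transformations. By averaging, we may therefore assume that $\Q_N$ is invariant under the type-preserving permutations of the blocks that occur in $S_N$. We extend $\Q_N$ to $\Omega$ by independent Wiener measures.

Let $J$ be a finite set of blocks. For large $N$, the blocks of $S_N$ contain at least $c_JN$ disjoint sets with the same law as $J$, where $c_J>0$. By superadditivity, the $J$--marginal of $\Q_N$ has entropy at most $2/c_J$. Hence a subsequence of $(\Q_N)$ converges weakly to an $\fS$--invariant measure $\Q$, whose marginals on finitely many blocks are absolutely continuous with respect to the Wiener measure. The entropy bound also shows that each $\omega_a(t)$ is bounded in $L^2(\Q_N)$, uniformly in $N$.

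We call $h$ a \emph{test function at time $s$} if it is a bounded continuous function of finitely many paths up to time $s$.

\begin{lemma}
\label{lem:drift}
There are $(\cG_t)$--predictable processes $v_a\in L^2(dt\otimes d\Q)$ such that the processes $W_a=\omega_a-\int_0^\cdot v_a\,dt$ are independent $(\cG_t)$--Brownian motions under $\Q$.
\end{lemma}
\begin{proof}
The drift of $\Q_N$ has total expected squared norm at most $4N$. By symmetry, a coordinate $a$ of type $k$ contributes at most $8/p_k$ when $N$ is large. Let $\phi=\sum_jh_j\one_{(t_j,t_{j+1}]}$, where $h_j$ is a test function at time $t_j$. Then
\[
\Big(\E_{\Q_N}\int_0^1\phi\,d\omega_a\Big)^2\le\frac8{p_k}\,\E_{\Q_N}\int_0^1\phi^2dt .
\]
This inequality passes to $\Q$. Such processes $\phi$ are dense among the square integrable predictable ones. So the Riesz theorem gives $v_a$ with $\E_\Q\int\phi\,d\omega_a=\E_\Q\int\phi\,v_a\,dt$, and $W_a$ is a continuous martingale. By absolute continuity of the marginals, $[W_a,W_b]_t=\delta_{ab}t$. L\'evy's theorem completes the proof.
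\end{proof}

\begin{lemma}
\label{lem:orth}
Let $\xi$ be a bounded random variable and $b$ a coordinate. Suppose that $\xi$ is $\cT$--measurable, or that $\xi$ is a function of $\omega^\alpha$ and $b\notin\alpha$. Then, for $s<t$ and every bounded $\cG_s$--measurable $h$,
\[
\E_\Q\big[h\,\xi\,(W_b(t)-W_b(s))\big]=0 .
\]
\end{lemma}
\begin{proof}
Let $\kappa_b$ be the density of the bracket of $W_b$ with the martingale $\E_\Q[\xi|\cG_t]$. Bessel's inequality gives $\sum_{b}\E_\Q\int_0^1\kappa_b^2dt\le\E_\Q[\xi^2]$. The terms of this sum are constant along the orbits of the subgroup of $\fS$ that fixes $\xi$. In both cases the orbit of $b$ is infinite. Hence $\kappa_b=0$, which is the claim.
\end{proof}

The next lemma contains the use of (A3) for random rotations.

\begin{lemma}
\label{lem:noether}
If $a$ and $b$ belong to different blocks, then $r_av_b=r_bv_a$.
\end{lemma}
\begin{proof}
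Let $a\in\alpha$ and $b\in\alpha'$. Let $(s,t]$ be contained in a grid interval of $\psi_\alpha$ and in one of $\psi_{\alpha'}$. Denote by $\Delta$ the increment over $(s,t]$, and put $\xi_a=D^a_t\psi_\alpha$ and $\xi_b=D^b_t\psi_{\alpha'}$. Let $h$ be a test function at time $s$, and let $N$ be large.

Let $T_\theta$ rotate the increments of $(\omega_a,\omega_b)$ during $(s,t]$ by the angle $\theta h$, and leave all other increments unchanged. It is the composition of a rotation after time $s$ with the inverse rotation after time $t$. So (A3) and the subgradient inequality give
\[
\E_{\Q_N}[S_N\circ T_\theta-S_N]\le\cN(S_N\circ T_\theta)-\cN(S_N)=0\qquad\text{for all }\theta\in\R .
\]
The integrand is bounded by $C|\theta|(|\Delta\omega_a|+|\Delta\omega_b|)$. We may thus differentiate at $\theta=0$, and the derivative must vanish. Letting $N\to\infty$, we obtain
\[
\E_\Q\big[h(\xi_a\Delta\omega_b-\xi_b\Delta\omega_a)\big]=0 .
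\]
By Lemma~\ref{lem:orth},
\[
\E_\Q[h\xi_a\Delta\omega_b]=\E_\Q\Big[h\xi_a\int_s^tv_b\,dq\Big]=\E_\Q\Big[h\int_s^tr_av_b\,dq\Big],
\]
and the same holds with $a$ and $b$ exchanged. Hence $\int_0^\cdot(r_av_b-r_bv_a)dq$ is a continuous martingale of finite variation, so it vanishes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
By (A2), for large $N$,
\[
\cN(\lambda\psi_k)-\cN(\psi_k)=\cN(S_N+(\lambda-1)\psi_\alpha)-\cN(S_N)\ge(\lambda-1)\E_{\Q_N}[\psi_\alpha].
\]
Letting $N\to\infty$ gives \eqref{eq:sub}.

If $b$ is a coordinate of type $1$, then $r_b(t)=\E_\Q[\cosh^{-2}\omega_b(1)|\cG_t]$ is a martingale with a strictly positive terminal value. So $\inf_tr_b(t)>0$ almost surely. Define $x=v_b/r_b$. By Lemma~\ref{lem:noether}, $x$ does not depend on the choice of $b$ of type $1$, and $v_a=xr_a$ for every $a$.

The continuous process $\int_0^\cdot x\,dq$ is $\fS$--invariant, hence $(\cT_t)$--adapted. The upper limit of its left difference quotients is a $(\cT_t)$--predictable version of $x$. Finally, Lemma~\ref{lem:orth} shows that each $W_a$ is a martingale for $(\cG_t\vee\cT)$, and L\'evy's theorem gives the second statement.
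\end{proof}

\section{The range of the parameter}
\label{sec:range}
\begin{proposition}
\label{prop:range}
The process $x$ of Proposition~\ref{prop:exist} satisfies $0\le x\le1$ almost everywhere.
\end{proposition}

We test $\cN$ on functionals of a short time interval, during which $x$ is almost constant. For a bounded function $g$ and $\theta\in\R$, put $\langle g\rangle_\theta=\gamma(ge^{\theta g})/\gamma(e^{\theta g})$.

\begin{lemma}
\label{lem:window}
For almost every $t$, the following holds for all $g\in\mathcal C$. Let $(t_0,t_0+\delta]$ be the dyadic interval of length $\delta$ that contains $t$, and let $\alpha$ be a block with functional $g\big((\omega(t_0+\delta)-\omega(t_0))/\sqrt\delta\big)$. Then $\E_\Q[\psi_\alpha]\to\E_\Q\langle g\rangle_{x_t}$ as $\delta\to0$.
\end{lemma}
\begin{proof}
For $s\in[0,1]$, put
\[
y_s=\frac{\omega^\alpha(t_0+\delta s)-\omega^\alpha(t_0)}{\sqrt\delta},\qquad \hat x_s=x_{t_0+\delta s},\qquad \hat r_s=\E_\Q[g'(y_1)|\cG_{t_0+\delta s}].
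\]
By Proposition~\ref{prop:exist}, $dy=dw+\hat x\hat r\,ds$ for a Brownian motion $w$. Let $\theta=\delta^{-1}\int_{t_0-\delta}^{t_0}x_qdq$, which is $\cG_{t_0}$--measurable. By Lebesgue's differentiation theorem and Fubini's theorem, for almost every $t$ we have, almost surely,
\begin{equation}
\label{eq:Leb}
\theta\to x_t,\qquad\int_0^1|\hat x_s-\theta|\,ds\to0 .
\end{equation}
Fix such a $t$. Define
\[
p(s,y)=\partial_y\,\frac1\theta\log\int e^{\theta g(y+\sqrt{1-s}\,z)}\gamma(dz),
\]
extended by continuity to $\theta=0$. It solves $\partial_sp+\frac12\partial_y^2p+\theta p\,\partial_yp=0$ with $p(1,\cdot)=g'$. Moreover $|p|\le\|g'\|_\infty$ and $|\partial_yp|\le\|g''\|_\infty+|\theta|\|g'\|_\infty^2$. By It\^o's formula, the bounded process $e_s=\hat r_s-p(s,y_s)$ satisfies $e_1=0$ and has drift
\[
-\partial_yp(s,y_s)\big(\theta e_s+(\hat x_s-\theta)\hat r_s\big).
\]

Fix $L,\epsilon>0$. Let $\sigma$ be the first time at which $\int_0^s|\hat x_q-\theta|dq=\epsilon$, and $\sigma=1$ if there is none. Put $\varphi(s)=\E_\Q[|e_{s\wedge\sigma}|\one_{|\theta|\le L}]$. Optional stopping gives
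\[
\varphi(s)\le C\Big(\Q(\sigma<1)+\epsilon+\int_s^1\varphi(q)\,dq\Big),
\]
where $C$ depends only on $g$ and $L$. By \eqref{eq:Leb}, $\Q(\sigma<1)\to0$ and $\theta$ is tight. Gronwall's lemma therefore gives $\int_0^1|e_s|ds\to0$ in probability. Consequently $\int_0^1|\hat x_s\hat r_s-\theta p(s,y_s)|ds\to0$ in probability.

Let $\bar y$ solve $d\bar y=dw+\theta p(s,\bar y)ds$ with $\bar y_0=0$. Since $p$ is Lipschitz in $y$, we get $y_1-\bar y_1\to0$ in probability. The process $\bar y$ is a Doob transform of Brownian motion: given $\cG_{t_0}$, the law of $\bar y_1$ is proportional to $e^{\theta g}d\gamma$. Hence $\E_\Q[g(y_1)]=\E_\Q\langle g\rangle_\theta+o(1)$, and \eqref{eq:Leb} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
Fix $t$ as in Lemma~\ref{lem:window}. Apply \eqref{eq:sub} with $\lambda=0$ and with $\lambda>1$, use the bounds in (A1), and let $\delta\to0$. We obtain
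\begin{equation}
\label{eq:static}
\gamma(g)\le\E_\Q\langle g\rangle_{x_t}\le\frac{\log\gamma(e^{\lambda g})-\gamma(g)}{\lambda-1},\qquad\lambda>1 .
\end{equation}
By bounded convergence, this extends from $\mathcal C$ to all bounded Borel functions $g$.

Take $g=L\one_A$ with $\gamma(A)=e^{-\lambda L}$. The right-hand side of \eqref{eq:static} is at most $\log2/(\lambda-1)$. We have $\langle g\rangle_\theta\ge0$ for all $\theta$, and $\langle g\rangle_\theta\ge L/2$ for $\theta\ge\lambda$. Letting $L\to\infty$ gives $\Q(x_t\ge\lambda)=0$ for every $\lambda>1$.

Next take $g=-L\one_A$ with $\gamma(A)=1/L$. The left-hand side of \eqref{eq:static} is $-1$. We have $\langle g\rangle_\theta\le0$ for all $\theta$, and $\langle g\rangle_\theta/L\to-1$ as $L\to\infty$ for $\theta<0$. Hence $\Q(x_t<0)=0$.
\end{proof}

\section{Proof of Theorem~\ref{th:main1}}
\label{sec:th1}
By Proposition~\ref{prop:range}, after a change on a null set, $x$ is a randomized Parisi parameter on $(\Omega,\cT,(\cT_t),\Q)$. We show that each block follows the optimal control for this parameter.

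\begin{lemma}
\label{lem:ident}
Let $\alpha$ be a block of type $k$, and let $r$ be the control given by Lemma~\ref{lem:BSDE} for $\psi_k$ and $x$. Then $\E_\Q[\psi_\alpha]=\E^r[\psi_k]$.
\end{lemma}
\begin{proof}
Write $\omega=\omega^\alpha$, $W=(W_a)_{a\in\alpha}$ and $\hat r=(r_a)_{a\in\alpha}$. We first remove the drift. Put $L=\cE(-\int x\hat r\cdot dW)$ and $\bar\PP=L_1\Q$. The process $L$ is $(\cG_t)$--adapted, and it is a martingale for $(\cG_t\vee\cT)$. Hence $\bar\PP=\Q$ on $\cT$, and under $\bar\PP$ the path $\omega$ is a $(\cG_t\vee\cT)$--Brownian motion. In particular it is independent of $\cT$. So $(\cT,\omega)$ under $\bar\PP$ is a copy of the product space of Section~\ref{sec:not}, and we can regard $r$ as a process on $\Omega$.

Let $\xi$ be bounded and $\cT$--measurable. Since $L$ is a $(\cG_t\vee\cT)$--martingale, $\E_{\bar\PP}[\xi|\cG_t]=\E_\Q[\xi|\cG_t]$. This variable is $\fS$--invariant, so it equals $\E_\Q[\xi|\cT_t]$. For $F\in B_{n_k}$, conditioning first on $\cG_t\vee\cT$ gives
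\[
\E_{\bar\PP}[\xi F(\omega)|\cG_t]=\E_\Q[\xi|\cT_t]\,\E[F|\cF_t](\omega).
\]
By \eqref{eq:product}, conditioning on $\cG_t$ and on $\cH_t$ therefore agree under $\bar\PP$ for variables measurable with respect to $\cT$ and $\omega$.

Put $\Q'=\cE(\int xr\cdot d\omega)_1\bar\PP$, and note that $\Q=\cE(\int x\hat r\cdot d\omega)_1\bar\PP$. By \eqref{eq:grad} and the definition of $\hat r$,
\[
r_t=\E_{\Q'}[D_t\psi_\alpha|\cG_t],\qquad \hat r_t=\E_{\Q}[D_t\psi_\alpha|\cG_t].
\]
The conditional entropy of $\Q$ relative to $\Q'$, given $\cG_t$, is $\frac12\E_\Q[\int_t^1x_q^2\|r_q-\hat r_q\|^2dq\,|\,\cG_t]$. With $R=\sup\|D_t\psi_k\|$, Pinsker's inequality yields
\[
\E_\Q\|r_t-\hat r_t\|^2\le R^2\int_t^1\E_\Q\|r_q-\hat r_q\|^2dq .
\]
By Gronwall's lemma $r=\hat r$. Hence $\Q=\Q'$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1}]
One direction is contained in Proposition~\ref{prop:easy}. For the other, let $\psi\in\cD$, with optimal control $r$. Then
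\[
\Phi(\lambda\psi,x)\ge\Gamma(\lambda\psi,x,r)=\Phi(\psi,x)+(\lambda-1)\E^r[\psi].
\]
By \eqref{eq:sub} and Lemma~\ref{lem:ident}, the convex functions $\lambda\mapsto\cN(\lambda\psi)$ and $\lambda\mapsto\Phi(\lambda\psi,x)$ have a common subgradient at $\lambda=1$. Since $\cD$ is closed under multiplication by non-zero rationals, they have a common subgradient at every non-zero rational. Their derivatives thus agree almost everywhere. Both functions vanish at $0$, so they coincide. This proves $\cN=\Phi(\cdot,x)$ on $\cD$, and Lemma~\ref{lem:cont} extends the identity to every $B_n$.
\end{proof}

\section{Proof of Theorem~\ref{th:main2}}
\label{sec:th2}
Let $x$ be a randomized Parisi parameter. Put $X_t=\int_0^tx_qdq$ and $\tau=\sup\{t:X_t=0\}$, which is a $(\cT_t)$--stopping time. The main result of this section says that submodularity forces $x$ to be non-decreasing, and to be known entirely at the moment when it becomes positive.

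\begin{proposition}
\label{prop:submod}
The map $\Phi(\cdot,x)$ satisfies \textup{(A4)} if and only if the path $X$ is almost surely convex and is $\cT_\tau$--measurable. In this case $x_t=\mu([0,t])$ almost everywhere for a random $\mu\in\Prob$, and $\Phi(\Psi,x)=\E[\Phi(\Psi,\mu)]$ for all $\Psi\in B_n$.
\end{proposition}

Property (A4) concerns Wiener functionals only. To extend it to functions of $X$, we apply a strong field to one coordinate, which then records $X$. In the next lemma the Brownian motion is $(\omega_0,\omega_1)\in\Omega_2$.

\begin{lemma}
\label{lem:read}
Let $\eta:\Omega_1\times\Omega_1\to\R$ be bounded, Borel, and continuous in its first argument. Put $\ell_{\lambda,L}=(-L)\vee(\lambda\omega_0(1))\wedge L$. Then
\[
\Phi\big(\eta(X,\omega_1),x\big)=\lim_{\lambda\to\infty}\lim_{L\to\infty}\Big(\Phi\big(\ell_{\lambda,L}+\eta(\omega_0/\lambda,\omega_1),x\big)-\Phi(\ell_{\lambda,L},x)\Big).
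\]
If $\eta$ depends only on its first argument, the left-hand side is $\E[\eta(X)]$.
\end{lemma}
\begin{proof}
Let $\Theta$ be the bijection of $\Omega'\times\Omega_2$ that replaces $\omega_0$ by $\omega_0-\lambda X$. It preserves the product filtration. Thus $u\mapsto u'=u\circ\Theta+(\lambda,0)$ is a bijection of the set of controls. By Girsanov's theorem, $\Theta$ maps $\PP^{u'}$ to $\PP^u$. Therefore
\begin{align*}
\Gamma\big(\lambda\omega_0(1)+\eta(\omega_0/\lambda,\omega_1),x,u'\big)
&=\E^u\Big[\lambda\omega_0(1)+\lambda^2X_1+\eta(X+\omega_0/\lambda,\omega_1)-\frac12\int_0^1x_t\|u_t+(\lambda,0)\|^2dt\Big]\\
&=\frac{\lambda^2}2\E[X_1]+\Gamma\big(\eta(X+\omega_0/\lambda,\omega_1),x,u\big),
\end{align*}
where we used $\E^u[\omega_0(1)]=\E^u\int_0^1x_tu_t^0dt$. Take the supremum over $u$, and subtract the same identity with $\eta=0$. By Lemma~\ref{lem:cont}, the inner limit in the statement equals $\Phi(\eta(X+\omega_0/\lambda,\omega_1),x)$. The same lemma gives the outer limit. The last claim holds because the controls do not change the law of $X$.
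\end{proof}

\begin{lemma}
\label{lem:second}
Let $\eta$ be a bounded random variable on $\Omega'\times\Omega_n$. Write $\E[\eta|\cH_t]=\int_0^tz_q\cdot d\omega(q)+M_t$, with $M$ a martingale orthogonal to $\omega$. Then, as $\epsilon\downarrow0$,
\[
\Phi(\epsilon\eta,x)=\epsilon\,\E[\eta]+\frac{\epsilon^2}2\E[V]+o(\epsilon^2),\qquad V:=\int_0^1x_t\|z_t\|^2dt .
\]
\end{lemma}
\begin{proof}
For every stopping time $\sigma$ we have $\E[\int_\sigma^1\|z_t\|^2dt|\cH_\sigma]\le\|\eta\|_\infty^2$. By the John--Nirenberg inequality \cite[Chapter 2]{Kaz}, $\E\,e^{\kappa V}<\infty$ for small $\kappa>0$. Girsanov's theorem gives
\[
\Gamma(\epsilon\eta,x,u)=\epsilon\,\E[\eta]+\E^u\int_0^1x_t\Big(\epsilon\,u_t\cdot z_t-\frac12\|u_t\|^2\Big)dt .
\]
For the lower bound, take $u=\epsilon w$ with $w$ a fixed control, let $\epsilon\to0$, and then let $w\to z$ in $L^2$.

For the upper bound, the last term is at most $\frac{\epsilon^2}2\E^u[V]$. It is enough to consider controls that do at least as well as $u=0$. By \eqref{eq:entropy}, they satisfy $H(\PP^u|\PP)\le2\epsilon\|\eta\|_\infty$. Hence $\E^u[V]\le\kappa^{-1}(2\epsilon\|\eta\|_\infty+\log\E\,e^{\kappa V})$. Let $\epsilon\to0$ and then $\kappa\to0$.
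\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:submod}]
Assume (A4). Consider $\eta=\xi(X)F(\omega_1)$ and $\eta'=\xi'(X)F'(\omega_1)$, where all the factors are bounded, Borel and non-negative. If $\xi$ and $\xi'$ are continuous, Lemma~\ref{lem:read} shows that the inequality in (A4) holds for $\eta$ and $\eta'$. By Lemma~\ref{lem:cont}, continuity is not needed. If $\eta\eta'=0$, it follows that $\Phi(\epsilon(\eta+\eta'),x)\le\Phi(\epsilon\eta,x)+\Phi(\epsilon\eta',x)$.

Put $\xi_t=\E[\xi(X)|\cT_t]$ and write $F=\E[F]+\int_0^1f_t\,d\omega_1(t)$, and similarly for $\xi'$ and $F'$. By \eqref{eq:product}, the integrand $z$ associated with $\eta$ is $(0,\xi_{t-}f_t)$. So Lemma~\ref{lem:second} gives
\begin{equation}
\label{eq:key}
\int_0^1\E[x_t\xi_t\xi'_t]\;\E[f_tf'_t]\,dt\le0\qquad\text{whenever }\eta\eta'=0 .
\end{equation}
Fix an event $A\in\sigma(X)$, and take $\xi(X)=\one_A$ from now on.

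\medskip\noindent\textbf{Step 1.} \emph{The variable $\one_A$ is known wherever $x>0$.} Take $\xi'=1-\xi$ and $F=F'=\one_{\{\omega_1(1)>0\}}$. Then $\E[f_t^2]>0$ for all $t<1$. By \eqref{eq:key}, $\E[x_t(\one_A-\xi_t)^2]=\E[x_t\xi_t(1-\xi_t)]=0$ for almost every $t$. Thus
\begin{equation}
\label{eq:known}
x_t(\one_A-\xi_t)=0\qquad\text{almost everywhere.}
\end{equation}

\medskip\noindent\textbf{Step 2.} \emph{The path $X$ is convex.} Take $\xi'=\xi$. By \eqref{eq:known}, $\E[x_t\xi_t^2]=\E[x_t\one_A]=:\bar x(t)$ for almost every $t$. Let $s<t<1$ be Lebesgue points of $\bar x$, and let $\delta$ be small. Let $U$ and $U'$ be the indicators of the events
\[
\{\omega_1(s+\delta)-\omega_1(s)>L\sqrt\delta\}\qquad\text{and}\qquad\{\omega_1(t+\delta)-\omega_1(t)>0\},
\]
and put $p=\E[U]$. Take $F=UU'$ and $F'=U(1-U')$, so that $FF'=0$.

On $[s,s+\delta]$, both $f$ and $f'$ equal half the integrand of $U$. On $[t,t+\delta]$, $f=-f'$ is $U$ times the integrand of $U'$. Elsewhere they vanish. Hence $\E[ff']$ is non-negative with integral $p(1-p)/4$ on the first interval, and non-positive with integral $-p/4$ on the second. By Brownian scaling, \eqref{eq:key} becomes
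\[
(1-p)\int_0^1\bar x(s+\delta y)k_L(y)\,dy\le\int_0^1\bar x(t+\delta y)k_0(y)\,dy,
\]
where $k_L$ and $k_0$ are probability densities that do not depend on $\delta$. Since $\bar x$ is bounded, we can let $\delta\to0$ and then $L\to\infty$. This gives $\bar x(s)\le\bar x(t)$.

So $t\mapsto\E[X_t\one_A]$ is convex for every $A\in\sigma(X)$. Taking $A=\{2X_{(s+t)/2}>X_s+X_t\}$ for rational $s$ and $t$, we see that $X$ is almost surely convex.

\medskip\noindent\textbf{Step 3.} \emph{The path $X$ is $\cT_\tau$--measurable.} By convexity, $x>0$ almost everywhere on $(\tau,1)$. So \eqref{eq:known} and right-continuity give $\xi_\tau=\one_A$ on $\{\tau<1\}$. On $\{\tau=1\}$ this identity is trivial. Hence $A\in\cT_\tau$.

\medskip\noindent\textbf{Step 4.} \emph{The mixture.} Now assume only that $X$ is convex and $\cT_\tau$--measurable. Its right derivative on $[0,1)$ is the distribution function of a unique $\mu\in\Prob$, and $\mu$ is $\cT_\tau$--measurable. If we fix the auxiliary variable, a control on $\Omega'\times\Omega_n$ becomes a control on $\Omega_n$. By Fubini's theorem, $\Phi(\Psi,x)\le\E[\Phi(\Psi,\mu)]$.

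For the reverse inequality, fix $\epsilon>0$. For every control $u$ on $\Omega_n$, the function $\nu\mapsto\Gamma(\Psi,\nu,u)$ is continuous on $\Prob$, and so is $\nu\mapsto\Phi(\Psi,\nu)$. By compactness, there are finitely many controls $u^1,\dots,u^K$ and a Borel map $j$ such that $\Gamma(\Psi,\nu,u^{j(\nu)})\ge\Phi(\Psi,\nu)-\epsilon$ for every $\nu$. The process $u_t=\one_{\{t>\tau\}}u_t^{j(\mu)}$ is bounded and predictable. Since $x=0$ before $\tau$,
\[
\Gamma(\Psi,x,u)=\E\big[\Gamma(\Psi,\mu,u^{j(\mu)})\big]\ge\E[\Phi(\Psi,\mu)]-\epsilon .
\]
Thus $\Phi(\Psi,x)=\E[\Phi(\Psi,\mu)]$. By Proposition~\ref{prop:easy}, this mixture satisfies (A4).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
Properties (A1)--(A4) are preserved by mixtures, so Proposition~\ref{prop:easy} gives one direction. The other follows from Theorem~\ref{th:main1} and Proposition~\ref{prop:submod}, with $\rho$ the law of $\mu$.

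For uniqueness, let $X^\mu_t=\int_0^t\mu([0,q])dq$, and let $\eta$ be bounded and continuous on $\Omega_1$. Apply Lemma~\ref{lem:read} to each $\Phi(\cdot,\mu)$. The differences in that lemma are bounded by $\|\eta\|_\infty$, so \eqref{eq:mixture} gives
\begin{equation}
\label{eq:unique}
\int\eta(X^\mu)\,\rho(d\mu)=\lim_{\lambda\to\infty}\lim_{L\to\infty}\Big(\cN\big(\ell_{\lambda,L}+\eta(\omega_0/\lambda)\big)-\cN(\ell_{\lambda,L})\Big).
\end{equation}
The map $\mu\mapsto X^\mu$ is continuous and injective, so $\cN$ determines $\rho$. Thus $\rho\mapsto\cN$ is an affine bijection, and the extreme points correspond to the Dirac masses.
\end{proof}

\begin{remark}
\label{rem:example}
Let $x=1/2$ on $[0,1/2]$. At time $1/2$, toss a fair coin to decide whether $x=1/2$ or $x=1$ afterwards. The BSDE \eqref{eq:BSDE} is solved as in \eqref{eq:rec} on each half of the interval, and the coin is averaged linearly at time $1/2$. This gives $\Phi(\cdot,x)$ in the form \eqref{eq:example}. Here $\tau=0$ and $X$ is not $\cT_0$--measurable, so (A4) fails, although every path of $x$ is non-decreasing. If $\Phi(\cdot,x)$ were a mixture over deterministic parameters, the argument for \eqref{eq:unique} would identify the mixing measure with the law of $x$. It would then be a mixture of RSB expectations, and (A4) would hold.
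\end{remark}

\begin{remark}
Properties (A2) and (A3) cannot be dropped from Theorem~\ref{th:main2} either. With two independent paths, the map $\Psi\mapsto\E\log\frac12(e^{\Psi(\omega)}+e^{\Psi(\omega')})$ has all the properties except (A2). The map $\Psi\mapsto\E\log\E[e^\Psi\,|\,\omega(t)-\omega(1/2),\,t\ge1/2]$ is an RSB expectation for the reversed time, so it satisfies (A1), (A2) and (A4). It is annealed on the first half of the interval and quenched on the second, which no mixture of non-decreasing parameters allows.
\end{remark}

\section{Proof of Corollary~\ref{cor:main}}
\label{sec:cor}
\begin{proof}
By Theorem~\ref{th:main2}, $\mathcal P(m,\cN)=\int\mathcal P(m,\mu)\rho(d\mu)$. The integrand is continuous on a compact space, which proves the first statement.

For the second, let $\mathcal V$ be the real vector space with a basis formed by a symbol $e$, standing for the constant $1$, and by one symbol $[\Psi]$ for each bounded Wiener functional. Write every instance of (A1)--(A4) as an inequality $v\ge0$ with $v\in\mathcal V$, counting an equality as two inequalities. Let $\mathcal K$ be the convex cone generated by these vectors and by $e$.

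The bounds in (A1), and the fact that $\E$ satisfies (A1)--(A4), show that $p(v)=\inf\{t:te-v\in\mathcal K\}$ is finite on $\mathcal V$. It is also sublinear. Let $v=a_0e+\sum_ia_i[\Psi_i]$. The Hahn--Banach theorem gives a linear functional $\ell\le p$ with $\ell(-v)=p(-v)$. Then $\ell(e)=1$ and $\ell\ge0$ on $\mathcal K$. So $\Psi\mapsto\ell([\Psi])$ satisfies (A1)--(A4), and by Theorem~\ref{th:main2} it is a mixture of RSB expectations. The hypothesis gives $\ell(v)\ge0$, that is, $p(-v)\le0$. Hence $v+\epsilon e\in\mathcal K$ for every $\epsilon>0$.
\end{proof}

\end{document}
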